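# Disturbance Decoupling Over Generic Networks With Self-Loops: A Square-Root Law for Output Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many sensors and actuators can be saved, in disturbance decoupling by static output feedback, when invariant sets of nodes are replaced by arbitrary invariant subspaces. The networks have a self-loop at every node and generic weights, and stability is not required. Let $\nu^\circ$ be the number of input and output nodes in the best node-set solution, and $\nu^*$ the minimum over all solutions. On every topology, $2\sqrt{\nu^\circ}-1\le\nu^*\le\nu^\circ$. The lower bound, rounded up, is attained for every value $\nu^*\ge2$. The square-root order is reached on all sufficiently connected networks: with $n$ nodes, one disturbance, one target and node connectivity at least $\sqrt{2n}$, the minimum lies between $\sqrt{2n}-1$ and $2\sqrt n+2$. We also give the exact solvability threshold for complete networks with one disturbance, and a bound for dynamical compensators that is tight within a factor of two.

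## I. Introduction

In the Disturbance Decoupling Problem (DDP), a feedback is sought under which some target variables no longer respond to unknown disturbances. With static output feedback (DDPOF), this is possible exactly when a subspace that contains the disturbance directions and is invisible from the targets is both controlled and conditioned invariant [1].

Lebon and Altafini [2] obtain a graphical theory for networks by restricting this subspace to be a set of nodes. Sensors sit on the tails of the edges that leave the set, actuators sit on their heads, and the feedback cancels these edges. The smallest number $\nu^\circ$ of devices in such a solution can be computed by one min-cut [3]. The restriction is known to lose solutions for a fixed placement [2, Example 2], because a feedback can also leave the paths to the targets open and make them interfere destructively.

In this paper we ask how much interference can save. If the nodes have identical self-loops, there is no limit: two devices may replace arbitrarily many. For generic weights with a self-loop at every node, we show that the true minimum $\nu^*$ obeys
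$$2\sqrt{\nu^\circ}-1\;\le\;\nu^*\;\le\;\nu^\circ ,$$
whatever the topology and the numbers of disturbances and targets. Conversely, every pair of integers with $\nu^\circ\ge2$ and $2\sqrt{\nu^\circ-1}\le\nu^*\le\nu^\circ$ occurs.

The lower bound holds because every solution is close to a node-set solution. Consider a gain with $m$ inputs and $h$ nonzero entries. The states reached by the disturbances form a subspace of codimension at most $h$ in a set of nodes. That set has at most $m$ nodes on its outer boundary and at most $h$ on its inner boundary. With $p$ outputs, $h\le mp$, which gives the square root.

The matching construction partitions the disturbed region into small trees and actuates their roots. The disturbance is then confined to a subspace of low dimension, on which a few sensors determine the whole state. This construction is optimal on complete networks with one disturbance. For fixed numbers of disturbances and targets, it is optimal up to a constant factor on all sufficiently connected networks.

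*Literature review.* Invariant sets of nodes go back to [4]. The minimal cardinality problems were posed in [2] and applied to power networks in [5]. The optimality proved in [3] is relative to node-set solutions. For general linear systems, the DDPOF is studied geometrically in [6], and reduced to linear equations under invertibility hypotheses in [7]. Sensor location for disturbance rejection in structured systems is treated in [8]. We know of no earlier bound on the gap between $\nu^\circ$ and $\nu^*$.

The product $mp$ is familiar from generic pole placement, where $mp\ge n$ is necessary by a dimension count [9] and $mp>n$ is sufficient [10], [11]. We adapt that count for complete networks. It does not carry over to an arbitrary graph, where canceling one edge may annihilate all Markov parameters at once. Our main tool is instead a variant, for uncontrollable pairs, of Friedland's theorem that the spectrum and the off-diagonal entries of a matrix leave finitely many choices for its diagonal [12]. The bound on the outer boundary is a generic rank argument of the kind used for structured systems [13].

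The synthesis builds on four known ideas: controlled invariant covers of small dimension [14], the short trajectories used in [11], bounds on the controllability index from graph partitions [15], and compensators based on $(C,A,B)$-pairs [16]. The trees are supplied by the Győri–Lovász theorem [17], [18].

Section II sets up the two minimization problems. The lower bounds are stated in Section III and the feedback is constructed in Section IV. Section V combines them, and Section VI gives examples. Proofs are collected in the Appendices.

## II. Disturbance decoupling over networks: node sets and subspaces

### A. Notation

We follow the conventions of [2]. A network is a weighted digraph $\mathcal G=(\mathcal V,\mathcal E,A)$ on the nodes $v_1,\dots,v_n$. The entry $A_{ji}\in\mathbb R$ is nonzero exactly when there is an edge from $v_i$ to $v_j$. A set of nodes $\mathcal W$ is identified with the subspace $\operatorname{span}\{e_i:v_i\in\mathcal W\}$, and $\mathcal W^\perp=\mathcal V\smallsetminus\mathcal W$. The tails of the edges from $\mathcal W$ to $\mathcal W^\perp$ form the *in-boundary* $\partial_-\mathcal W$. Their heads form the *out-boundary* $\partial_+\mathcal W$.

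An *arborescence* is a tree whose edges point away from its root; a single node is allowed. The network is *complete* if $A$ has no zero entry. It is *$\kappa$-connected* if $n>\kappa\ge1$ and it remains strongly connected after deleting any set of fewer than $\kappa$ nodes.

### B. Linear systems and compensators

The input, output, disturbance and target nodes form sets $\mathcal B,\mathcal C,\mathcal D,\mathcal T$ of cardinalities $m,p,d,t$. The matrices $B,C^\top,D,T^\top$ have the corresponding vectors $e_i$ as columns, and the system is
$$\dot x=Ax+Bu+Dw,\qquad y=Cx,\qquad z=Tx.$$
A compensator of order $k\ge0$ is
$$\dot{\hat x}=K\hat x+Ly,\qquad u=-M\hat x-Gy,\qquad \hat x\in\mathbb R^k .$$
Static output feedback is the case $k=0$. The closed-loop matrices are
$$A_c=\begin{bmatrix}A-BGC&-BM\\ LC&K\end{bmatrix},\qquad D_c=\begin{bmatrix}D\\0\end{bmatrix}.$$
With $Q(s)=G+M(sI-K)^{-1}L$, the upper left $n\times n$ block of $(sI-A_c)^{-1}$ is
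$$\Phi(s)=\big(sI-A+BQ(s)C\big)^{-1}. \tag{1}$$
The compensator solves the DDP if $T\Phi D=0$. As in [2], stability is not imposed.

**Definition 1.** The *parameter count* $h$ of a compensator is the number of nonzero entries of $G$ if $k=0$, and $h=mp+k(m+p)$ if $k\ge1$.

### C. Two minimal cardinality problems

**Assumption 1.** The sets $\mathcal D$ and $\mathcal T$ are nonempty and disjoint.

A set of nodes $\mathcal W$ is controlled and conditioned invariant if and only if $\partial_+\mathcal W\subseteq\mathcal B$ and $\partial_-\mathcal W\subseteq\mathcal C$ [2], [3]. Problem 2B of [2] therefore takes the following form.

**Problem 1 (Node-set optimum).** Find
$$\nu^\circ=\min\{|\partial_+\mathcal W|+|\partial_-\mathcal W|:\ \mathcal D\subseteq\mathcal W\subseteq\mathcal T^\perp\}.$$

**Problem 2 (Unrestricted optimum).** Find the least value $\nu^*$ of $|\mathcal B|+|\mathcal C|$ for which some real gain $G$ solves the DDPOF.

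Clearly $\nu^*\le\nu^\circ\le n$. In [2] it is also required that $\mathcal B\cap\mathcal D=\mathcal C\cap\mathcal T=\emptyset$. Our lower bounds do not use this condition and our constructions satisfy it, so the results hold with or without it.

### D. Generic weights

**Assumption 2 (Generic self-loops).** The entries $A_{11},\dots,A_{nn}$ are algebraically independent over the field generated by the off-diagonal entries of $A$. In particular, every node has a self-loop.

**Assumption 3 (Generic couplings).** The nonzero off-diagonal entries of $A$ are algebraically independent over $\mathbb Q$.

For any fixed couplings, Assumption 2 holds for almost all diagonals. Together, the two assumptions say that all edge weights are algebraically independent. On a digraph with all self-loops, this excludes a set of weights of measure zero.

## III. From an arbitrary feedback to a set of nodes

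### A. Excited and influential nodes

**Definition 2.** Let $\phi_i(s)$ be the $i$-th row of $\Phi(s)D$. The sets of *excited* and *influential* nodes of a compensator are
$$\mathcal X=\{v_i:\phi_i\ne0\},\qquad \mathcal Y=\{v_i:T\Phi e_i\ne0\}.$$
Its *excited subspace* is $\mathcal R=\{\eta\in\mathbb R^n:\eta^\top\Phi D=0\}^\perp$.

Thus $\mathcal R$ is spanned by the network states that the disturbances can produce from rest, and $\mathcal X$ is the smallest set of nodes containing $\mathcal R$. Since $s\Phi(s)\to I$ as $s\to\infty$, we always have $\mathcal D\subseteq\mathcal X$ and $\mathcal T\subseteq\mathcal Y$. If the DDP is solved, then
$$\mathcal D\subseteq\mathcal X\subseteq\mathcal T^\perp,\qquad \mathcal D\subseteq\mathcal Y^\perp\subseteq\mathcal T^\perp. \tag{2}$$

A gain that cancels all edges leaving a set $\mathcal W$ as in Problem 1 has $\mathcal X\cap\mathcal Y=\emptyset$. In general, $\mathcal X\cap\mathcal Y$ is the region where interference takes place. The first result bounds its size, for arbitrary couplings.

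**Theorem 1.** *Under Assumptions 1 and 2:*

*(a) every compensator satisfies $\dim\mathcal R\ge|\mathcal X|-h$;*

*(b) every static gain that solves the DDP satisfies $|\mathcal X\cap\mathcal Y|\le2h$.*

Both bounds are attained for every $h\geq1$ (Example 2). For $h=0$ and generic couplings, item (a) is the classical fact that an accessible network with all self-loops is structurally controllable [19].

### B. The boundary of the excited set

Although $\mathcal X$ need not be invariant in closed loop, its boundary in the original network is small.

**Theorem 2.** *Under Assumptions 1–3, every compensator satisfies*

*(a) $|\partial_+\mathcal X|\le m$ and $|\partial_-\mathcal X|\le h$;*

*(b) $|\partial_-(\mathcal Y^\perp)|\le p$ and $|\partial_+(\mathcal Y^\perp)|\le h$.*

By (2), any decoupling compensator can therefore be replaced by a static node-set solution with at most $m$ inputs and $h$ outputs. It can also be replaced by one with at most $h$ inputs and $p$ outputs.

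**Corollary 1 (Square-root law).** *Under Assumptions 1–3, if a compensator of order $k$ with $m$ inputs and $p$ outputs solves the DDP, then*
$$\nu^\circ\le h+\min\{m,p\}\le mp+k(m+p)+\min\{m,p\}. \tag{3}$$
*In particular,*
$$\big\lceil2\sqrt{\nu^\circ}\,\big\rceil-1\le\nu^*\le\nu^\circ. \tag{4}$$

*Remark 1.* Since $\nu^\circ\le n$, (4) shows that the algorithm of [3] solves Problem 2 within a factor $(\sqrt n+1)/2$. By (3), large savings require gains with many nonzero entries. If each actuator reads at most $c$ sensors, a static feedback saves at most a factor $c+1$.

*Remark 2.* The proof of Theorem 2(a) uses only one property of the weights. The self-loops of $\mathcal X$ and the edges leaving $\mathcal X$ must have weights that are algebraically independent over those of the other edges inside $\mathcal X$. Hence Theorem 2 and Corollary 1 also hold for undirected networks with all self-loops and generic symmetric $A$.

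## IV. Feedback synthesis

The node-set solution associated with $\mathcal W$ measures all of $\partial_-\mathcal W$. Additional actuators inside $\mathcal W$ can replace most of these sensors.

**Theorem 3.** *Under Assumptions 1–3, let $\mathcal W$ be a set of nodes with $\mathcal D\subseteq\mathcal W\subseteq\mathcal T^\perp$. Suppose that $\mathcal W$ is partitioned into arborescences of $\mathcal G$ with at most $\ell$ nodes each. Let $\mathcal Q$ be the set of their roots, and set $\mathcal B=\partial_+\mathcal W\cup(\mathcal Q\smallsetminus\mathcal D)$.*

*If $p\ge d$, $k\ge0$ and $p+k\ge d\ell$, then Algorithm 1 returns a compensator that solves the DDP with input set $\mathcal B$, at most $p$ outputs and order at most $k$. In particular,*
$$\nu^*\le|\partial_+\mathcal W|+|\mathcal Q\smallsetminus\mathcal D|+d\ell. \tag{5}$$

**Algorithm 1: Decoupling from a partition into arborescences.** Let $A_{\mathcal W}$ be $A$ with the rows and columns outside $\mathcal W$ set to zero. Let $E$ have the columns $e_i$, $v_i\in\mathcal Q$.

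1. For each $v_a\in\mathcal D$, find vectors $\xi_j,\omega_j$ such that
$$\xi_0=e_a,\qquad \xi_{j+1}=A_{\mathcal W}\xi_j+E\omega_j\quad(0\le j<\ell),\qquad \xi_\ell=0.$$
2. Let $\mathcal Z$ be the span of all the $\xi_j$, with basis matrix $Z$. Solve $AZ=Z\Gamma+BU$ for $\Gamma$ and $U$.
3. Choose a set $\mathcal J$ of $\dim\mathcal Z$ nodes whose rows in $Z$ are independent. Choose $\mathcal C$ with $\mathcal D\subseteq\mathcal C\subseteq\mathcal J$ and $|\mathcal C|=\min\{p,|\mathcal J|\}$. Let $P$ have the rows $e_i^\top$, $v_i\in\mathcal J\smallsetminus\mathcal C$.
4. Return
$$\begin{bmatrix}G&M\\L&K\end{bmatrix}=\begin{bmatrix}U\\PZ\Gamma\end{bmatrix}\begin{bmatrix}CZ\\PZ\end{bmatrix}^{-1}. \tag{6}$$

*Remark 3.* For $k=0$, formula (6) reads $G=U(CZ)^{-1}$. Only linear equations are solved, so the compensator is real.

## V. Minimal node cardinality on complete and highly connected networks

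### A. Complete networks

In a complete network, every node lies on one of the two boundaries of any set $\mathcal W$ in Problem 1. Hence $\nu^\circ=n$. We state the unrestricted result for $d\le t$. The other case follows by transposition, which exchanges $(m,t)$ with $(p,d)$.

**Theorem 4.** *Under Assumptions 1–3, let $\mathcal G$ be complete and $d\le t$.*

*(a) If the DDPOF is solvable with at most $m$ inputs and $p$ outputs, then $m\ge t$, $p\ge d$ and $(m-t+d)\,p/d\ge n-t$.*

*(b) If $m\ge t$ and $(m-t+d)\lfloor p/d\rfloor\ge n-t$, then it is solvable for some placement of at most $m$ inputs and $p$ outputs.*

*(c) If $d=1$, then $\nu^*=t-1+\lceil2\sqrt{n-t}\,\rceil$.*

The threshold is exact whenever $d$ divides $p$. For one disturbance and one target it is $mp\ge n-1$.

**Corollary 2 (Sharpness).** *Among networks satisfying Assumptions 1–3:*

*(a) for every integer $\nu\ge2$, there is one with $\nu^*=\lceil2\sqrt{\nu^\circ}\,\rceil-1=\nu$;*

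*(b) every pair of integers with $\nu^\circ\ge2$ and $2\sqrt{\nu^\circ-1}\le\nu^*\le\nu^\circ$ occurs;*

*(c) for all $m,p\ge1$ and $k\ge0$, there is one with $\nu^\circ=mp+k\max\{m,p\}+1$ that can be decoupled with at most $m$ inputs, $p$ outputs and $k$ compensator states.*

For each $\nu^\circ\ge2$, inequality (4) and item (b) leave at most one value of $\nu^*$ undecided. Item (c) shows that (3) is tight within a factor of two for every order $k$.

### B. Highly connected networks

**Theorem 5.** *Under Assumptions 1–3, let $\mathcal G$ be $\kappa$-connected. Then:*

*(a) $\nu^\circ\ge\kappa+1$ and $\nu^*\ge\min\{\kappa+1,\ \sqrt{2n+1}-1\}$;*

*(b) if $\kappa\ge t+\sqrt{d(n-t)}$, then $\nu^*\le t+\lceil2\sqrt{d(n-t)}\,\rceil$.*

*In particular, if $d=t=1$ and $\kappa\ge\sqrt{2n}$, then $\sqrt{2n}-1\le\nu^*\le2\sqrt n+2$.*

*Remark 4.* Suppose also that $d=t=1$ and that the target has exactly $\kappa$ in-neighbors besides itself. Then $\nu^\circ=\kappa+1$, attained by $\mathcal W=\mathcal T^\perp$. This solution is optimal for Problem 2 when $\kappa\le\sqrt{2n+1}-2$, and it is not optimal when $\kappa>\lceil2\sqrt{n-1}\,\rceil$. For such networks, cutting stops being optimal at a connectivity of order $\sqrt n$.

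## VI. Numerical examples

We first apply Algorithm 1 to the smallest complete network on which it saves a device.

**Example 1.** Let $\mathcal D=\{v_1\}$, $\mathcal T=\{v_5\}$ and
$$A=\begin{bmatrix}-5&1&1&1&1\\1&-6&1&1&1\\1&1&-7&1&1\\1&1&2&-8&1\\1&1&1&1&-9\end{bmatrix}.$$
Here $\nu^\circ=5$. These weights are not generic, but Step 1 is solvable for the arborescences $v_1\to v_2$ and $v_3\to v_4$. We obtain $\mathcal B=\{v_3,v_5\}$ and $\mathcal Z=\operatorname{span}\{e_1,\zeta\}$, where $\zeta=[0\;1\;2\;1\;0]^\top$ and
$$Ae_1=-5e_1+\zeta-e_3+e_5,\qquad A\zeta=4e_1-3\zeta-6e_3+4e_5.$$
With $\mathcal C=\{v_1,v_2\}$, the gain
$$G=\begin{bmatrix}-1&-6\\1&4\end{bmatrix}$$
makes $\mathcal Z$ invariant, so four devices suffice. In closed loop, $\dot x_5=-3x_2+x_3+x_4-9x_5$. Three excited nodes still feed the target, and their contributions add up to zero on $\mathcal Z$. ∎

The next example shows that Theorem 1 cannot be improved.

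**Example 2.** Join one disturbance to one target by two internally disjoint paths, each with $h$ inner nodes. Give weight $-1$ to the last edge of the second path and weight $1$ to the other path edges. Take generic self-loops. On the inner nodes of the second path, use a diagonal gain that makes their self-loops equal to those of the first path.

Corresponding nodes now carry equal signals, which cancel at the target. We have $|\mathcal X|=2h+1$, $\dim\mathcal R=h+1$ and $|\mathcal X\cap\mathcal Y|=2h$. ∎

Finally, Assumption 2 cannot be dropped.

**Example 3.** Let the disturbance $v_1$ feed $v_2,\dots,v_{n-1}$, each of which feeds the target $v_n$. Then $\nu^\circ=n-1$. Suppose that the middle nodes have equal self-loops, or none. From rest, $x_i=(A_{i1}/A_{21})x_2$ for $2\le i<n$. The choice $\mathcal C=\{v_2\}$, $\mathcal B=\{v_n\}$ and $G=\sum_{i=2}^{n-1}A_{ni}A_{i1}/A_{21}$ solves the DDPOF. Hence $\nu^*\le2$ for every $n$. ∎

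## VII. Conclusion

On networks with all self-loops and generic weights, interference can reduce the number of devices for the DDPOF from $\nu^\circ$ to about $2\sqrt{\nu^\circ}$, and no further. Every decoupling compensator determines a node-set solution whose size is bounded in terms of its parameter count.

Three questions remain open. We do not know whether $\min\{m,p\}$ can be replaced by $1$ in the bound $\nu^\circ\le mp+\min\{m,p\}$ for static feedback. This would settle the one undecided value of $\nu^*$. For highly connected networks with $d=t=1$, the constant in front of $\sqrt n$ is only located between $\sqrt2$ and $2$. Finally, the lower bounds remain valid if stability is required, but the synthesis does not guarantee it.

## Appendix A. Proofs of Section III

All fields in which transcendence degrees are taken are subfields of $\mathbb C$. We use the additivity of the transcendence degree in towers, and the following consequence of Gaussian elimination.

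**(F)** If a vector in $\mathbb C^r$ solves a linear system of rank $\rho$ whose coefficients and right-hand side lie in $\mathbb F$, then its entries have transcendence degree at most $r-\rho$ over $\mathbb F$.

The first lemma is the variant of Friedland's theorem. It shows that, given the off-diagonal entries, the reachable eigenvalues already determine the diagonal up to algebraic dependence.

**Lemma 1.** *Let $F\in\mathbb C^{r\times r}$ and $E\in\mathbb Q^{r\times d}$, and suppose that $\Psi(s)=(sI-F)^{-1}E$ has no zero row. Let $\rho$ be the dimension of the $\mathbb C$-span of its rows. If a field $\mathbb F$ contains the off-diagonal entries of $F$, then*
$$\operatorname{trdeg}_{\mathbb F}\mathbb F(F_{11},\dots,F_{rr})\le\rho .$$

*Proof.* We have $\eta^\top\Psi=0$ exactly when $\eta^\top F^jE=0$ for all $j\geq0$. So the reachable subspace of $(F,E)$ has dimension $\rho$. Let $\chi$ be the characteristic polynomial of the restriction of $F$ to this subspace. It is monic of degree $\rho$, and $\Pi=\chi\Psi$ is a polynomial matrix.

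Let $\mathbb K$ be the algebraic closure of the field generated over $\mathbb F$ by the coefficients of $\chi$. Then $\operatorname{trdeg}_{\mathbb F}\mathbb K\le\rho$, so it suffices to show that every $F_{ii}$ lies in $\mathbb K$.

We first show that the coefficients of $\Pi$ lie in $\mathbb K$. The integral closure of a subring in a field is the intersection of the valuation rings of that field containing it [20, Corollary 5.22]. Since $\mathbb K$ is algebraically closed, it is enough to show that these coefficients lie in every valuation ring $\mathcal O$ of $\mathbb C$ with $\mathbb K\subseteq\mathcal O$.

Let $\mathfrak m$ be the maximal ideal of $\mathcal O$, and let $J=\{i:F_{ii}\in\mathcal O\}$. Define a diagonal matrix $\Theta$ by $\Theta_{ii}=1$ for $i\in J$ and $\Theta_{ii}=-1/F_{ii}\in\mathfrak m$ for $i\notin J$. For $\sigma\in\mathbb Q$, the matrix $\Theta(\sigma I-F)$ has entries in $\mathcal O$. For $i\notin J$, its $i$-th row is congruent to $e_i^\top$ modulo $\mathfrak m$. Therefore
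$$\det\big(\Theta(\sigma I-F)\big)\equiv\det(\sigma I-F_{JJ})\pmod{\mathfrak m},$$
where the right-hand side is $1$ if $J$ is empty.

The right-hand side is a monic polynomial in $\sigma$, and $\mathbb Q$ embeds in the field $\mathcal O/\mathfrak m$. So the determinant is a unit of $\mathcal O$ for all but finitely many $\sigma\in\mathbb Q$. For these $\sigma$, the matrix
$$\Pi(\sigma)=\chi(\sigma)\big[\Theta(\sigma I-F)\big]^{-1}\Theta E$$
has entries in $\mathcal O$. By Lagrange interpolation, the coefficients of $\Pi$ are rational combinations of such values. They lie in $\mathcal O$, and hence in $\mathbb K$.

Finally, row $i$ of $(sI-F)\Pi=\chi E$ reads
$$F_{ii}\Pi_i=s\Pi_i-\sum_{j\ne i}F_{ij}\Pi_j-\chi E_i .$$
Both $\Pi_i\ne0$ and the right-hand side have coefficients in $\mathbb K$. Thus $F_{ii}\in\mathbb K$. ∎

The second lemma is needed only for dynamical compensators.

**Lemma 2.** *The transfer matrix $Q(s)$ has a complex realization of some order $k'\le k$ in which, among the entries of $L$ and the off-diagonal entries of $K$, at most $k'(p-1)$ differ from $0$ and $1$.*

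*Proof.* Restrict the compensator to the reachable subspace of $(K,L)$, of dimension $k'$. This preserves $Q$. Let $L_1,\dots,L_p$ be the columns of $L$. Let $\mathcal K_j$ be the smallest $K$-invariant subspace containing $L_1,\dots,L_j$, with $\mathcal K_0=\{0\}$.

Let $\pi_j(s)=\prod_{i=1}^{k_j}(s-\mu_{ji})$ be the monic polynomial of least degree with $\pi_j(K)L_j\in\mathcal K_{j-1}$. Set $b_{j0}=L_j$ and $b_{ji}=(K-\mu_{ji}I)b_{j,i-1}$. The vectors $b_{ji}$ with $0\le i<k_j$ form a basis, and
$$L_j=b_{j0},\qquad Kb_{j,i-1}=\mu_{ji}b_{j,i-1}+b_{ji}.$$
In this basis, the only entries in question that can differ from $0$ and $1$ are the coordinates of the $p$ vectors $b_{j,k_j}\in\mathcal K_{j-1}$. The first of these vectors is zero. ∎

For a set of nodes $\mathcal U$, write $\operatorname{rk}\mathcal U=\dim\operatorname{span}_{\mathbb C}\{\phi_i:v_i\in\mathcal U\}$. Then $\operatorname{rk}\mathcal X=\dim\mathcal R$. Let $\mathbb F_0$ be the field generated by the entries $A_{ij}$ with $v_i,v_j\in\mathcal X$ and $i\ne j$.

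**Lemma 3.** *For every $A$ and every compensator, there is a field $\mathbb F_2\supseteq\mathbb F_0$ with*
$$\operatorname{trdeg}_{\mathbb F_0}\mathbb F_2\le h+\operatorname{rk}\mathcal X$$
*that contains $A_{ii}$ for all $v_i\in\mathcal X$, and such that $Q$ and $\Phi D$ have entries in $\mathbb F_2(s)$.*

*Proof.* Use the realization of Lemma 2, which does not change (1). Let $\mathbb F_1$ be generated over $\mathbb F_0$ by the entries of $G,M,L$ and the off-diagonal entries of $K$. Then
$$\operatorname{trdeg}_{\mathbb F_0}\mathbb F_1\le h-k'.$$
This is clear for $k=0$. For $k\ge1$, it follows from $mp+mk'+k'(p-1)\le h-k'$.

Let $\Psi$ consist of the nonzero rows of $(sI-A_c)^{-1}D_c$. These are the $\phi_i$ with $v_i\in\mathcal X$, and at most $k'$ others. Let $F$ be the corresponding principal submatrix of $A_c$, and $E$ the corresponding rows of $D_c$. Since the omitted rows vanish, $(sI-F)\Psi=E$.

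The off-diagonal entries of $F$ lie in $\mathbb F_1$. Adjoin its diagonal entries to obtain $\mathbb F_2$. By Lemma 1,
$$\operatorname{trdeg}_{\mathbb F_1}\mathbb F_2\le\operatorname{rk}\mathcal X+k'',$$
where $k''\le k'$ is the number of compensator rows in $\Psi$. Enlarge $\mathbb F_2$ by the remaining $k'-k''$ diagonal entries of $K$. The stated bound then holds. The field contains all entries of $K,L,M,G$ and $F$, and also $A_{ii}=F_{ii}+(BGC)_{ii}$ for $v_i\in\mathcal X$. This proves the remaining claims. ∎

We will use duality in the following form. Replace $A$ by $A^\top$ and $Q$ by $Q^\top$, and exchange $\mathcal B$ with $\mathcal C$ and $\mathcal D$ with $\mathcal T$. This transposes $\Phi$, preserves $h$ and the assumptions, and exchanges $\mathcal X$ with $\mathcal Y$.

**Proof of Theorem 1.** (a) By Assumption 2, the $|\mathcal X|$ self-loops of $\mathcal X$ are algebraically independent over $\mathbb F_0$. Lemma 3 gives $|\mathcal X|\le h+\dim\mathcal R$.

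(b) For $k=0$, the subspace $\mathcal R$ is the reachable subspace of $(A-BGC,D)$. Let $\mathcal R'$ be that of $((A-BGC)^\top,T^\top)$. Decoupling means that $T(A-BGC)^jD=0$ for all $j$, so $\mathcal R$ and $\mathcal R'$ are orthogonal.

By (a) and its dual, they have codimension at most $h$ in $\mathcal X$ and $\mathcal Y$, respectively. Put $\mathcal M=\mathcal X\cap\mathcal Y$. Then $\mathcal R\cap\mathcal M$ and $\mathcal R'\cap\mathcal M$ are orthogonal subspaces of $\mathcal M$, each of dimension at least $|\mathcal M|-h$. Hence $2(|\mathcal M|-h)\le|\mathcal M|$. ∎

**Proof of Theorem 2.** Reversing all edges turns $\partial_\pm\mathcal Y$ into $\partial_\mp(\mathcal Y^\perp)$. So (b) is dual to (a), and we prove (a).

*The in-boundary.* For $v_j\in\partial_+\mathcal X$, let $\mathcal U_j$ be the set of its in-neighbors in $\mathcal X$. Since $\phi_j=0$ and $v_j\notin\mathcal D$, row $j$ of $(sI-A+BQC)\Phi D=D$ reads
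$$\sum_{v_i\in\mathcal U_j}A_{ji}\phi_i=e_j^\top BQC\Phi D .$$
Clear denominators and compare coefficients. This gives a linear system over $\mathbb F_2$, of rank $\operatorname{rk}\mathcal U_j$, in the weights $A_{ji}$ with $v_i\in\mathcal U_j$.

Adjoin these weights to $\mathbb F_2$ for all $v_j\in\partial_+\mathcal X$. By (F) and Lemma 3, the resulting field has transcendence degree over $\mathbb F_0$ at most
$$h+\operatorname{rk}\mathcal X+\sum_j\big(|\mathcal U_j|-\operatorname{rk}\mathcal U_j\big).$$
It contains the self-loops of $\mathcal X$ and the weights of all edges leaving $\mathcal X$. These $|\mathcal X|+\sum_j|\mathcal U_j|$ numbers are algebraically independent over $\mathbb F_0$. Therefore
$$|\mathcal X|-\operatorname{rk}\mathcal X+\sum_j\operatorname{rk}\mathcal U_j\le h. \tag{7}$$
On the other hand, $\partial_-\mathcal X=\bigcup_j\mathcal U_j$, so subadditivity of the rank gives
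$$\operatorname{rk}\mathcal X\le|\mathcal X|-|\partial_-\mathcal X|+\sum_j\operatorname{rk}\mathcal U_j .$$
Together with (7), this yields $|\partial_-\mathcal X|\le h$.

*The out-boundary.* Since $s\Phi(s)D\to D$, we can choose $\sigma\in\mathbb Q$ such that $\Phi(\sigma)D$ is defined, has rank $d$, and has its nonzero rows exactly on $\mathcal X$. Let $\Xi$ be the submatrix formed by these rows.

Let $H$ be the submatrix of $\sigma I-A$ with columns $\mathcal X$ and rows $(\mathcal X\cup\partial_+\mathcal X)\smallsetminus(\mathcal B\cup\mathcal D)$. No input or disturbance acts on these rows, so $H\Xi=0$. Hence $\operatorname{rank}H\le|\mathcal X|-d$.

We claim that the rows of $H$ are independent. Suppose that $\eta^\top H=0$ with $\eta_j\ne0$. Row $j$ contains an entry $H_{ji}$ that is transcendental over the field generated by all other entries of $H$. It comes from the self-loop if $v_j\in\mathcal X$, and from an edge leaving $\mathcal X$ otherwise. A vanishing minor of $H$ must then vanish for every value of this entry, so
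$$\operatorname{rank}(H+e_je_i^\top)\le\operatorname{rank}H. \tag{8}$$

If $(H+e_je_i^\top)\zeta=0$, multiplication by $\eta^\top$ gives $\zeta_i=0$, and hence $H\zeta=0$. But some column of $\Xi$ lies in $\ker H$ and has a nonzero $i$-th entry. So $\ker(H+e_je_i^\top)$ is strictly contained in $\ker H$, contradicting (8).

The matrix $H$ has at least $|\mathcal X|+|\partial_+\mathcal X|-m-d$ rows. By the claim, this number is at most $|\mathcal X|-d$. Thus $|\partial_+\mathcal X|\le m$. ∎

**Proof of Corollary 1.** By (2), both $\mathcal X$ and $\mathcal Y^\perp$ are feasible in Problem 1. Theorem 2 gives (3). For an optimal static solution,
$$\nu^\circ\le\min\{m,p\}\big(\max\{m,p\}+1\big)\le(m+p+1)^2/4=(\nu^*+1)^2/4 .$$
Since $\nu^*$ is an integer, (4) follows. ∎

## Appendix B. Proofs of Section IV

**Proof of Theorem 3.** We verify each step of Algorithm 1.

*Step 1.* It suffices to show that
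$$\operatorname{Im}\,[E,\ A_{\mathcal W}E,\ \dots,\ A_{\mathcal W}^{\ell-1}E]=\mathcal W. \tag{9}$$
The minors of this matrix are integer polynomials in the edge weights. By algebraic independence, it is enough to check (9) for one choice of weights, with zeros allowed. Give distinct values to the self-loops, weight $1$ to the edges of the arborescences, and weight $0$ to all other edges.

The system now splits into one single-input system for each arborescence. Its matrix is triangular in a suitable order, with simple eigenvalues $A_{jj}$. A left eigenvector $\eta$ for $A_{jj}$ is supported on the path from the root to $v_j$. It is given by $\eta_j=1$ and $\eta_i=\eta_{i'}/(A_{jj}-A_{ii})$, where $v_{i'}$ follows $v_i$ on that path. Its entry at the root is nonzero.

By the Popov–Belevitch–Hautus test, each arborescence is controllable from its root. Each has at most $\ell$ nodes, which proves (9).

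*Step 2.* By construction, $\mathcal D\subseteq\mathcal Z\subseteq\mathcal W$ and $\dim\mathcal Z\le d\ell$. Moreover,
$$A\xi_j=\xi_{j+1}-E\omega_j+(A-A_{\mathcal W})\xi_j .$$
The last term lies in $\partial_+\mathcal W\subseteq\mathcal B$, and $E\omega_j\in\mathcal D+\mathcal B$. Hence $A\mathcal Z\subseteq\mathcal Z+\mathcal B$, so $\Gamma$ and $U$ exist.

*Step 3.* The rows of $Z$ outside $\mathcal W$ vanish, so $\mathcal J\subseteq\mathcal W$. The coordinate projection onto $\mathcal J$ is injective on $\mathcal Z$. Since $e_a\in\mathcal Z$ for all $v_a\in\mathcal D$, it follows that $\mathcal D\subseteq\mathcal J$. As $p\ge d$, the set $\mathcal C$ exists. The order of the compensator is $|\mathcal J|-|\mathcal C|\le\max\{0,d\ell-p\}\le k$.

*Step 4.* The inverse in (6) exists by the choice of $\mathcal J$. We have $GCZ+MPZ=U$ and $LCZ+KPZ=PZ\Gamma$. Therefore
$$A_c\begin{bmatrix}Z\\PZ\end{bmatrix}=\begin{bmatrix}AZ-BU\\PZ\Gamma\end{bmatrix}=\begin{bmatrix}Z\\PZ\end{bmatrix}\Gamma .$$
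So $\{(x,Px):x\in\mathcal Z\}$ is $A_c$-invariant. It contains $\operatorname{Im}D_c$, because $\mathcal D\subseteq\mathcal Z$ and $PD=0$. The targets vanish on it, because $\mathcal Z\subseteq\mathcal T^\perp$. Thus the DDP is solved.

Taking $k=0$ and $p=d\ell$ gives (5). ∎

## Appendix C. Proofs of Section V

**Proof of Theorem 4.** (a) The conditions are preserved when $m$ or $p$ increases, so we may assume that $|\mathcal B|=m$ and $|\mathcal C|=p$. Decoupling implies $TAD=TBGCD$. No entry of $TAD$ is zero, so $\mathcal T\subseteq\mathcal B$ and $\mathcal D\subseteq\mathcal C$. This gives $m\ge t$ and $p\ge d$.

The excited subspace $\mathcal R$ is $(A-BGC)$-invariant and satisfies $\mathcal D\subseteq\mathcal R\subseteq\mathcal T^\perp$. Let $r=\dim\mathcal R$. Then $\mathcal R$ is the direct sum of $\mathcal D$ and an $(r-d)$-dimensional subspace of $(\mathcal D\cup\mathcal T)^\perp$. A reduced echelon basis of the latter generates a field $\mathbb F$ of transcendence degree at most $(r-d)(n-t-r)$ over $\mathbb Q$.

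Choose over $\mathbb F$ a basis matrix $Z$ of $\mathcal R$ and a matrix $Y$ of full row rank with kernel $\mathcal R$. Invariance gives
$$YAZ=YB\,(GCZ). \tag{10}$$
The $m$ rows of $GCZ$ lie in the row space of $CZ$. This space is defined over $\mathbb F$ and has dimension at most $\mu=\min\{p,r\}$. Adjoining the entries of $GCZ$ therefore raises the transcendence degree by at most $m\mu$.

Over the enlarged field, (10) is a linear system of rank $r(n-r)$ in the $n^2$ entries of $A$. These entries are algebraically independent over $\mathbb Q$, so (F) implies
$$r(n-r)\le(r-d)(n-t-r)+m\mu .$$
Rearranging, and using $t\ge d$, $r\ge\mu$ and $m\ge t$, we obtain
$$d(n-t)\le m\mu-(t-d)r\le(m-t+d)\mu\le(m-t+d)p .$$

(b) Take $\mathcal W=\mathcal T^\perp$, $\ell=\lfloor p/d\rfloor$ and $\beta=\min\{m-t+d,\ n-t\}$. Then $\ell\ge1$ and $d\le\beta\le n-t\le\beta\ell$. So $\mathcal W$ splits into $\beta$ nonempty parts of at most $\ell$ nodes, with the disturbances in different parts.

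By completeness, each part is spanned by an arborescence with any prescribed root. Choose the disturbances among the roots. Theorem 3 gives a static solution with $t+\beta-d\le m$ inputs and at most $d\ell\le p$ outputs.

(c) For $d=1$, put $\beta=m-t+1$. By (a) and (b),
$$\nu^*=t-1+\min\{\beta+p:\ \beta,p\ge1,\ \beta p\ge n-t\}.$$
Two positive integers with sum $\nu\geq2$ have maximal product $\lfloor\nu^2/4\rfloor$. So the minimum is $\lceil2\sqrt{n-t}\,\rceil$. ∎

**Proof of Corollary 2.** All three items use complete networks with $d=1$, for which $\nu^\circ=n$.

(a) Take $t=1$ and $n=\lfloor\nu^2/4\rfloor+1$. Theorem 4(c) gives $\nu^*=\nu$. Also $\nu^2<4n\le(\nu+1)^2$, so $\lceil2\sqrt n\,\rceil-1=\nu$.

(b) Fix $n\ge2$ and let $f(t)=t-1+\lceil2\sqrt{n-t}\,\rceil$. Then $f(1)=\lceil2\sqrt{n-1}\,\rceil$, $f(n-1)=n$ and $f(t+1)\le f(t)+1$. Hence $f$ takes every integer value between $f(1)$ and $n$.

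(c) By duality, assume $m\ge p$. Take $t=1$ and $n=m(p+k)+1$. Partition $\mathcal T^\perp$ into $m$ paths of $p+k$ nodes, one of which starts at the disturbance. Theorem 3 applies with $m$ inputs. ∎

**Proof of Theorem 5.** (a) Let $\mathcal W$ be a nonempty proper set of nodes. Both of its boundaries are nonempty. Deleting $\partial_+\mathcal W$ leaves no path out of $\mathcal W$, so
$$|\partial_+\mathcal W|<\kappa\quad\Longrightarrow\quad\partial_+\mathcal W=\mathcal W^\perp. \tag{11}$$
Likewise, $|\partial_-\mathcal W|<\kappa$ implies $\partial_-\mathcal W=\mathcal W$. Thus either one boundary has at least $\kappa$ nodes, or the two boundaries cover $\mathcal V$. In both cases they have at least $\kappa+1$ nodes in total. Hence $\nu^\circ\ge\kappa+1$.

Now take an optimal static solution, and suppose that $\nu^*=m+p\le\kappa$. Since $\nu^\circ>0$, inequality (3) forces $m,p\ge1$. Hence $m,p<\kappa$. By Theorem 2 and (11), $|\mathcal X^\perp|\le m$. Dually, $|\mathcal Y^\perp|\le p$. Theorem 1(b) then gives
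$$n-\nu^*\le|\mathcal X\cap\mathcal Y|\le2mp\le(\nu^*)^2/2 ,$$
that is, $(\nu^*+1)^2\ge2n+1$.

(b) We use the directed form of the Győri–Lovász theorem [18]:

> Given a $\beta$-connected digraph on $N$ nodes, $\beta$ distinct roots, and $\beta$ positive integers with sum $N$, the nodes can be partitioned into arborescences with these roots and sizes.

Let $\mathcal W=\mathcal T^\perp$, $N=n-t$ and $\beta=\lceil\sqrt{dN}\,\rceil$. Then $d\le\beta\le\kappa-t$, so the subgraph induced by $\mathcal W$ is $\beta$-connected. Choose $\beta$ roots that include $\mathcal D$, and sizes that differ by at most one. The arborescences have at most $\ell=\lceil N/\beta\rceil<\sqrt{N/d}+1$ nodes. By (5),
$$\nu^*\le t+\beta-d+d\ell<t+1+2\sqrt{dN}.$$
This proves (b), since $\nu^*$ is an integer.

The last assertion follows from (a), (b) and $\sqrt{2n}\ge1+\sqrt{n-1}$. ∎
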